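\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\triangle}
\newcommand{\Dl}{\Delta}
\newcommand{\La}{\Lambda}
\newcommand{\Gm}{\Gamma}
\newcommand{\gm}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{~$\diamondsuit$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Iterated Logarithm Rates in Recursive Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the almost sure rate of convergence of nonlinear recursive estimators
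with a random matrix normalization, without ergodicity assumptions. Under a
dissipativity condition, the normalized squared error is bounded by a multiple of
twice the iterated logarithm of the information plus a logarithmic measure of its
ill-conditioning. For efficient procedures the multiple is one, and both terms are
sharp. For likelihood procedures the second term can be dropped at Lebesgue almost
every value of the parameter.
\end{abstract}

\section{Introduction}

Suppose that the law of the observations $X_1,X_2,\dots$ is known up to a parameter
$\theta\in\R^m$. Maximum likelihood estimators, and many robust estimators, are roots of
an equation $\sum_{s\le t}\psi_s(v)=0$, where $\psi_s$ may depend on $X_1,\dots,X_s$.
Instead of solving this equation afresh for each $t$, one can use the recursion
\begin{equation}\label{rec}
\hat\theta_t=\hat\theta_{t-1}+\Gm_t^{-1}(\hat\theta_{t-1})\,\psi_t(\hat\theta_{t-1}),
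\qquad t\ge1,
\end{equation}
with a predictable matrix process $\Gm_t$. Our subject is the almost sure size of
$\Dl_t=\hat\theta_t-\theta$.

For i.i.d.\ observations \eqref{rec} is a Robbins--Monro scheme. Laws of the iterated
logarithm (LIL) for such schemes are obtained by linearizing the mean field; see
Gaposhkin and Krasulina (1974), Pelletier (1998), and Koval and Schwabe (2003).
For the general statistical model, Sharia (2007, Corollary 3.1) proved that
$a_t^{\ve}(C\Dl_t,\Dl_t)\to0$ for all $\ve<1$. Here $C$ is a fixed matrix and $a_t$ is a
scalar process, typically the information, with $a_t/a_{t-1}\to1$. Sharia and Zhong
(2015) extended the method to truncated procedures. This result loses a power of $a_t$.
It also asks each step to contract the form $(Cu,u)$, which generally fails in
multiple regression, where one observation is informative about one direction only.

In stochastic regression with design matrix $A_t$, the standard bound is
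$(A_t\Dl_t,\Dl_t)=O(\log\|A_t\|)$. It is due to Lai and Wei (1982) for least squares.
Zhang and Guo (2022) obtain the corresponding rate for a nonlinear two-stage recursion.
When all eigenvalues of $A_t$ grow linearly, they prove
$|\Dl_t|^2=O(t^{-1}\log\log t)$ for the second stage and leave this rate open for the
first. For linear recursions the error is a self-normalized martingale, and more is
known. Whitehouse, Wu and Ramdas (2023) bound such martingales by an iterated logarithm
plus a multiple of the logarithm of the condition number, and show that this is tight up
to constants. Janz (2026) proves an upper LIL for martingales with constant one and a
regularized log-determinant in the normalization.

We obtain rates of this precision for the nonlinear recursion \eqref{rec}. Let $A_t$ be
a non-decreasing predictable matrix process with smallest eigenvalue $\lambda_t$. Put
$V_t=(A_t\Dl_t,\Dl_t)$ and, up to an inessential modification for small $t$,
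$$
\La_t=2\log\log\|A_t\|+\max_{s\le t}\log\frac{\det A_s}{\lambda_s^m}.
$$
Theorem 3.1 shows that $V_t=O(\La_t)$ under a dissipativity condition. The drift need
not be linearizable, and neither $A_t/\|A_t\|$ nor $A_{t-1}^{-1}A_t$ need converge. The
theorem recovers Sharia's result in the cases used in that paper (Remark 3.2), and it
gives the rate left open by Zhang and Guo (Example 2). Theorem 3.2 shows that efficient
procedures satisfy $\limsup V_t/\La_t\le1$. Neither coefficient in $\La_t$ can be lowered
(Proposition 4.1). Nevertheless, Theorem 3.3 removes the second term of $\La_t$ for
likelihood procedures at almost every $\theta$. For a class of conditional exponential
families this gives the exact law
$$
\limsup_{t\to\infty}\frac{(I_t(\theta)\Dl_t,\Dl_t)}{2\log\log\|I_t(\theta)\|}=1
\qquad\mbox{for almost every }\theta,
$$
even if the eigenvalues of the conditional Fisher information $I_t(\theta)$ grow at
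different, random, rates (Corollary 4.3).

\section{Notation and preliminaries}

We work in the model of Sharia (2007) with parameter set $\R^m$. Under $P^\theta$, the
observation $X_t$ has a jointly measurable conditional density
$f_t(\theta,x\mid x_1^{t-1})$ given $\cf_{t-1}=\sigma(X_1,\dots,X_{t-1})$. Its value at
the observations is $f_t(\theta)$, and $\cl_t(\theta)=\prod_{s\le t}f_s(\theta)$ is the
likelihood. When they exist, $l_t(\theta)$ is the gradient of $\log f_t(\theta)$ and
$i_t(\theta)$ is its conditional covariance matrix. We write $E_{t-1}$ for integration
with respect to the conditional law given $\cf_{t-1}$.

The scalar product, Euclidean norm, operator norm and identity matrix are $(u,v)$, $|u|$,
$\|A\|$ and $\Id$. Symmetric matrices are ordered as quadratic forms, and
$\tr Y_t=Y_t-Y_{t-1}$ for any process $Y$.

Throughout, $A_t$, $t\ge0$, is a predictable non-decreasing process of positive definite
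matrices, with $A_0$ non-random. It may depend on $\theta$. {\it Its smallest eigenvalue
$\lambda_t$ is always assumed to tend to infinity.} Put
$$
|u|_t^2=(A_tu,u),\qquad \|u\|_t^2=(A_t^{-1}u,u),\qquad
h_t={\rm trace}\,(A_t^{-1}\tr A_t),
$$
$$
\ell_t=\log\log(e^e+\|A_t\|),\qquad
\chi_t=\max_{s\le t}\log\frac{\det A_s}{\lambda_s^m},\qquad \La_t=2\ell_t+\chi_t .
$$
Then $\La_t$ is predictable and non-decreasing, $\La_t=O(\log\|A_t\|)$, and
$\tr A_t\le h_tA_t$. If the condition number of $A_t$ is bounded, so is $\chi_t$.
For matrices $0<A\le B$,
\begin{equation}\label{mat}
\begin{gathered}
B^{-1}(B-A)B^{-1}\le A^{-1}-B^{-1},\\
{\rm trace}\,\{B^{-1}(B-A)\}\le\min\{m,\ \log(\det B/\det A)\}.
\end{gathered}
\end{equation}
Indeed, a congruence reduces both inequalities to the case where $B=\Id$ and $A$ is
diagonal.

\medskip\noindent
{\bf Convention.} {\it Except where it is explicitly varied, $\theta$ is fixed and
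statements hold $P^\theta$-a.s. ``Eventually'' means from some finite random time on.
The constants implied by $O(\cdot)$ may be random.}

\section{Main results}

Assume that $\psi_t(\hat\theta_{t-1})$ is conditionally integrable, and write \eqref{rec}
as
\begin{equation}\label{dec}
\Dl_t=\Dl_{t-1}+d_t+\xi_t,\qquad
d_t=\Gm_t^{-1}(\hat\theta_{t-1})E_{t-1}\psi_t(\hat\theta_{t-1}).
\end{equation}
Thus $d_t$ is predictable and $E_{t-1}\xi_t=0$. Put $v_t=\Dl_{t-1}+d_t$ and
$V_t=|\Dl_t|_t^2$.

In the following conditions $K\ge1$ and $\sigma>0$ are constants, $D_t$ and $\eta_t$ are
non-negative predictable processes, $\sum_t\eta_t<\infty$, and
$Q_t=\sigma^2\tr A_t+\eta_tA_t$.
\begin{description}
\item[(C1)] Eventually, $(\tr A_tv_t,v_t)\le KD_t$ and
$$
|v_t|_t^2+D_t\le V_{t-1}+Kh_t+\eta_t(1+V_{t-1}).
$$
\item[(C2)] Either $A_t=a_tA_0$ for a scalar process $a_t$, or eventually
$$
(d_t,u)^2\le KD_t\,\big((A_{t-1}^{-1}-A_t^{-1})u,u\big)\quad\mbox{for all }u .
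$$
\item[(C3)] One of the following holds.

(a) $A_tE_{t-1}\{\xi_t\xi_t^T\}A_t\le Q_t$ eventually, and for every $\ve>0$
\begin{equation}\label{lind}
\sum_t\La_t^{-1/2}E_{t-1}\big\{|\xi_t|_t\,;\ |\xi_t|_t>\ve\La_t^{-1/2}\big\}<\infty .
\end{equation}

(b) Eventually, $\log E_{t-1}e^{(u,A_t\xi_t)}\le\frac12(Q_tu,u)$ for all $u$.
\end{description}
The quantity $D_t$ is the part of the squared error dissipated by the drift at step $t$.
It may vanish when the error is orthogonal to the new information. The second
alternative in (C2) says that the drift cannot move the estimator without dissipation.
Corollaries 3.1 and 3.2 give simpler sufficient conditions.

\begin{Lemma}
Assume (C3), and let $0<\ve\le1$ and $\alpha=1/(4\sigma^2+4)$. There is a martingale
difference $\bar\xi_t$ such that $\zeta_t=A_t\bar\xi_t$ and $p_t=\Dl_t-v_t-\bar\xi_t$
satisfy, for all $t$ and $u$,
\begin{gather}
\textstyle\sum_j|p_j|_j\,\La_j^{-1/2}<\infty,\label{p}\\
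\log E_{t-1}e^{(u,\zeta_t)}\le\tfrac12\exp\big(\ve|u|_t\La_t^{-1/2}\big)\,(Q_tu,u),
\label{mgf}\\
\log E_{t-1}\exp(\alpha|\bar\xi_t|_t^2)\le2\alpha(\sigma^2h_t+m\eta_t).\label{mgf2}
\end{gather}
In case (a), moreover, $|\bar\xi_t|_t\le\ve$ and $E_{t-1}\zeta_t\zeta_t^T\le Q_t$.
In case (b), \eqref{mgf} holds with $\ve=0$.
\end{Lemma}

\pf Put $\bar\xi_t=0$ on the predictable event where $\eta_t>1$ or the inequality
involving $Q_t$ in (C3) fails. This event occurs finitely often. Outside it, proceed as
follows.

In case (a), replace $\xi_t$ by zero if $|\xi_t|_t>\frac12\ve\La_t^{-1/2}$, and subtract
the conditional mean to obtain $\bar\xi_t$. Then $|\bar\xi_t|_t\le\ve\La_t^{-1/2}$, and
the conditional covariance has not increased. Condition \eqref{lind} and Lemma A2 give
\eqref{p}. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives \eqref{mgf}. The inequality
$e^x\le1+2x$ on $[0,1]$ gives \eqref{mgf2}, since
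${\rm trace}\,(A_t^{-1}Q_t)=\sigma^2h_t+m\eta_t$.

In case (b), put $\bar\xi_t=\xi_t$. Only \eqref{mgf2} needs proof. Let
$B=A_t^{-1/2}Q_tA_t^{-1/2}$, so that $2\alpha B\le\frac12\Id$. Apply (b) to
$u=\sqrt{2\alpha}A_t^{-1/2}g$, exponentiate, and average over a standard normal vector
$g$. This gives
$$
E_{t-1}\exp(\alpha|\bar\xi_t|_t^2)\le\det(\Id-2\alpha B)^{-1/2}
\le\exp(2\alpha\,{\rm trace}\,B),
$$
as required.\epf

\begin{thm}
Under (C1)--(C3), $V_t=O(\La_t)$. In particular,
$|\hat\theta_t-\theta|^2=O(\La_t/\lambda_t)$.
\end{thm}

\pf We divide time into blocks over which the information quadruples in every direction,
and show that each block dissipates a fixed fraction of a large error. The idea of
recovering the error from the dissipation is familiar from deterministic adaptive
identification (Anderson (1977)).

{\it Step 1: blocks.} Define stopping times by $s_0=0$ and
$s_{k+1}=\min\{t:A_t\ge4A_{s_k}\}$. They are finite because $\lambda_t\to\infty$. In this
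proof $s=s_k<t\le s_{k+1}$, an unmarked sum runs over $s<j\le t$, and $S_t=\sum D_j$.

Since $A_s\ge4^kA_0$, we have $\log k=O(\La_s)$. Since $A_{t-1}\ge4A_s$ is false,
$\lambda_{t-1}<4\|A_s\|\le4e^{\chi_t}\lambda_s$. Hence
$$
\det A_{t-1}\le e^{\chi_t}\lambda_{t-1}^m\le4^me^{(m+1)\chi_t}\det A_s,
$$
and \eqref{mat} yields
\begin{equation}\label{h}
\textstyle\sum h_j\le m+\log(\det A_{t-1}/\det A_s)=O(\La_t).
\end{equation}

{\it Step 2: the noise in a block.} Use Lemma 3.1 with $\ve=1$. We have
\begin{equation}\label{noise}
\textstyle\sum|\bar\xi_j|_j^2=O(\La_t),\qquad
\big|\sum\bar\xi_j\big|_s=O(\La_t^{1/2}).
\end{equation}
The first bound follows from \eqref{mgf2}, \eqref{h} and Lemma A1 with $x_k=2\log k$.
For the second, let $w$ be a column of $\pm A_s^{1/2}$, and put
$u_j=\La_s^{1/2}A_j^{-1}w$ for $j>s$. Then $|u_j|_j^2\le\La_j$, and by \eqref{mat}
$\sum(Q_ju_j,u_j)\le\La_s(\sigma^2+\sum\eta_j)$. So \eqref{mgf} and Lemma A1 bound
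$\La_s^{1/2}(w,\sum\bar\xi_j)=\sum(u_j,\zeta_j)$ from above by $O(\La_s)$, as required.

For an integer $n\ge1$, let $v_j^n=v_j$ if $|v_j|_j\le n\La_j^{1/2}$, and $v_j^n=0$
otherwise. Apply \eqref{mgf} to $\pm v_j^n/n$, and Lemma A1 with $x_{k,n}=2\log(kn)$.
For all large $k$, simultaneously for all $n$ and $t$,
\begin{equation}\label{cross0}
\textstyle2\big|\sum(v_j^n,\zeta_j)\big|\le\frac en\sum(Q_jv_j,v_j)+4n\log(kn).
\end{equation}
Put
$$
N_t=\max\{1,\ \max_{j\le t}V_j/\La_j\},\qquad U_t=N_t\La_t .
$$
By (C1), $|v_j|_j^2\le(Km+3)N_t\La_j$ for $s<j\le t$ and large $k$. Choose
$n=\lceil cN_t^{1/2}\rceil$ with $c=\max\{6\sigma^2K,\sqrt{Km+3}\}$. Then $v_j^n=v_j$.
Since $(Q_jv_j,v_j)\le\sigma^2KD_j+\eta_j|v_j|_j^2$, \eqref{cross0} becomes
\begin{equation}\label{cross}
\textstyle2\big|\sum(v_j,\zeta_j)\big|\le\frac12S_t+o(U_t)+O(N_t^{3/4}\La_t).
\end{equation}

{\it Step 3: the balance over a block.} From $\Dl_j-p_j=v_j+\bar\xi_j$ we get
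\begin{equation}\label{step}
V_j\le|v_j|_j^2+2(v_j,\zeta_j)+|\bar\xi_j|_j^2+2|p_j|_jV_j^{1/2}.
\end{equation}
By \eqref{p}, $\sum|p_j|_jV_j^{1/2}\le U_t\sum|p_j|_j\La_j^{-1/2}=o(U_t)$. Summing
\eqref{step} and using (C1), \eqref{h}, \eqref{noise} and \eqref{cross}, we obtain
\begin{equation}\label{bal}
V_t+\tfrac12S_t\le V_s+o(U_t)+O(N_t^{3/4}\La_t).
\end{equation}

{\it Step 4: contraction.} Consider a path on which $N_t\to\infty$. On it, all the
remainders in \eqref{cross} and \eqref{bal} are $o(U_t)$, and $S_t=O(U_t)$. We claim that
\begin{equation}\label{obs}
V_t\le4KS_t+o(U_t)\qquad\mbox{for }t=s_{k+1}.
\end{equation}

Under the second alternative of (C2), the Cauchy--Schwarz inequality gives
$(\sum d_j,u)^2\le KS_t\|u\|_s^2$ for all $u$, that is, $|\sum d_j|_s^2\le KS_t$. Also
$|\Dl_t|_s^2\le V_t/4$. As $\Dl_s=\Dl_t-\sum(d_j+\bar\xi_j+p_j)$, it follows from
\eqref{p} and \eqref{noise} that
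$$
V_s^{1/2}\le\tfrac12V_t^{1/2}+(KS_t)^{1/2}+o(U_t^{1/2}).
$$
By \eqref{bal}, $V_t^{1/2}\le V_s^{1/2}+o(U_t^{1/2})$. These two bounds give \eqref{obs}.

Under the first alternative, $KS_t\ge\sum(\tr a_j/a_j)|v_j|_j^2$ and
$\sum\tr a_j/a_j\ge1-a_s/a_t\ge3/4$. So $|v_i|_i^2\le2KS_t$ for some $i$ in the block.
Sum \eqref{step} from $i$ to $t$, using (C1) for $j>i$ and \eqref{cross} at the times
$i-1$ and $t$. The result is $V_t\le(2K+1)S_t+o(U_t)$, which again gives \eqref{obs}.

By \eqref{bal} and \eqref{obs}, the numbers $z_k=V_{s_k}/U_{s_k}\in[0,1]$ satisfy
$$
\big(1+\tfrac1{8K}\big)z_{k+1}\le z_k+o(1).
$$
Thus $z_k\to0$, and \eqref{bal} gives $V_t=o(U_t)$. This is impossible, since $V_t=U_t$
whenever $N_t>N_{t-1}$. Hence $N_t$ is a.s.\ bounded, which is the assertion. For later
use we note that \eqref{bal} now gives $S_t=O(\La_t)$.\epf

A procedure is efficient, in the sense relevant here, when its drift is close to the
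Newton step $-A_t^{-1}\tr A_t\Dl_{t-1}$. Put
$$
r_t=A_td_t+\tr A_t\Dl_{t-1},\qquad M_t=\sum_{j\le t}A_j\xi_j .
$$

\begin{thm}
Assume (C1)--(C3) and
\begin{description}
\item[(C4)] eventually $(r_t,u)^2\le\rho_tD_t(\tr A_tu,u)$ for all $u$, where
$0\le\rho_t\to0$.
\end{description}
Then $\|A_t\Dl_t-M_t\|_t^2=o(\La_t)$ and
\begin{equation}\label{sharp}
\limsup_{t\to\infty}\frac{V_t}{2\ell_t+\chi_t}\le\sigma^2 .
\end{equation}
If $\rho_t\La_t\to0$, then $\|A_t\Dl_t-M_t\|_t^2=o(\ell_t)$.
\end{thm}

\pf {\it Step 1: linearization.} The process $Z_t=A_t\Dl_t-M_t$ has increments $r_t$.
In the block notation of the previous proof, (C4) and the Cauchy--Schwarz inequality give
$\|Z_t-Z_s\|_t^2\le\sum\rho_jD_j$. This is $o(\La_t)$, because $S_t=O(\La_t)$. If
$\rho_j\La_j\to0$, then $\rho_j=o(1/(1+S_j))$, and
$$
\textstyle\sum\rho_jD_j=o(\log(1+S_t))=o(\ell_t).
$$
Let $b_t$ stand for $\La_t$ or $\ell_t$, respectively. We have shown that
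$\|Z_t\|_t\le\|Z_s\|_s+o(b_t^{1/2})$. For $t=s_{k+1}$ the term $\|Z_s\|_s$ can be halved,
since $A_t\ge4A_s$. As $b_t$ is non-decreasing, $\|Z_t\|_t=o(b_t^{1/2})$, first along the
times $s_k$ and then for all $t$.

{\it Step 2: the martingale.} We use the regularized quadratic forms of the method of
mixtures (de la Pe\~na, Klass and Lai (2004), Abbasi-Yadkori, P\'al and Szepesv\'ari
(2011)), with a varying regularization as in Janz (2026).

Fix $\gm>0$ and an integer $N$. By Theorem 3.1 it suffices to argue on the event
$\{\limsup V_t/\La_t<N^2\}$. Apply Lemma 3.1 with $\ve$ so small that
$\exp(\ve N/\sigma^2)$ and $\exp(\ve^2/(\gm\sigma^2))$ are at most $1+\gm$. Let
$\bar M_t=\sum_{j\le t}\zeta_j$. By \eqref{p} and Kronecker's lemma,
$\|M_t-\bar M_t\|_t\le\sum_{j\le t}|\xi_j-\bar\xi_j|_j=o(\La_t^{1/2})$. Therefore
\begin{equation}\label{VM}
\|\bar M_t\|_t=V_t^{1/2}+o(\La_t^{1/2}).
\end{equation}
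For each integer $n\ge1$ with $e^n\ge\sigma^2\|A_0\|$, put
$$
B_t=e^n\Id+\sum_{j\le t}Q_j,\qquad W_t=(B_t^{-1}\bar M_t,\bar M_t),\qquad
L_t=\log\det(e^{-n}B_t).
$$
Note that $B_t\ge\sigma^2A_t$. We claim that, for all large $n$,
\begin{equation}\label{W}
W_t\le(1+\gm)^3(L_t+2\log n)\qquad\mbox{for all }t .
\end{equation}

In case (b), $\exp\frac12(W_t-L_t)$ is the average of the supermartingales
$\exp\{(u,\bar M_t)-\frac12\sum_{j\le t}(Q_ju,u)\}$ over $u\sim N(0,e^{-n}\Id)$. So
\eqref{W} follows from Lemma A1 with $x_n=(1+\gm)\log n$.

In case (a), put $u_j=B_j^{-1}\bar M_{j-1}$ and $w_j=(B_j^{-1}\zeta_j,\zeta_j)$. By
\eqref{mat},
$$
\tr W_j\le2(u_j,\zeta_j)-(Q_ju_j,u_j)+w_j .
$$
We have $|u_j|_j\le\sigma^{-2}\|\bar M_{j-1}\|_{j-1}$. By \eqref{VM}, the inequality
$|u_j|_j\le N\sigma^{-2}\La_j^{1/2}$ thus holds from some $j$ on, uniformly in $n$. For
large $n$ it holds for all $j$, since $u_j\to0$ as $n\to\infty$ for fixed $j$. Apply
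\eqref{mgf} to $u_j/(1+\gm)$, replaced by zero when this inequality fails. Lemma A1 with
$x_n=(1+\gm)\log n$ gives, for large $n$,
$$
\sum_{j\le t}\{2(u_j,\zeta_j)-(Q_ju_j,u_j)\}\le2(1+\gm)^2\log n .
$$
Next, $0\le w_j\le\ve^2/\sigma^2$ and
$E_{j-1}w_j\le{\rm trace}\,(B_j^{-1}Q_j)\le\tr L_j$. From $e^x\le1+xe^x$ we get
$\log E_{j-1}e^{w_j/\gm}\le(1+\gm)\tr L_j/\gm$. By Lemma A1,
$\sum_{j\le t}w_j\le(1+\gm)L_t+2\gm\log n$ for large $n$. Adding the two bounds proves
\eqref{W}.

Now take $n=\lfloor\log(\gm\sigma^2\lambda_t)\rfloor$. Since $\sum\eta_j<\infty$ and
$\lambda_t\to\infty$, we have $\sum_{j\le t}\eta_jA_j\le o(1)A_t$. Hence
$B_t\le\sigma^2(1+2\gm)A_t$ eventually, and so $L_t\le\chi_t+O(1)$. Also
$\log n\le\ell_t+O(1)$. Thus \eqref{W} gives
$$
\|\bar M_t\|_t^2\le\sigma^2(1+2\gm)(1+\gm)^3(\La_t+O(1)).
$$
Use \eqref{VM} and let $\gm\downarrow0$.\epf

The term $\chi_t$ cannot be removed from \eqref{sharp}; see Proposition 4.1. The next
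result shows that, for likelihood procedures, it is needed only on a null set of
parameters. Here $M_t$ may be any vector process. In applications it is the score, and
\eqref{laq} is one half of the usual quadratic approximation to the log-likelihood.

\begin{thm}
Let $J_t$ be an adapted non-decreasing process of positive definite matrices that does
not depend on $\theta$. For Lebesgue almost every $\theta$ the following is true. Suppose
that $c^{-1}J_t\le A_t\le cJ_t$ for a finite random $c$, and that for every $R>0$
\begin{equation}\label{laq}
\log\frac{\cl_t(\theta+u)}{\cl_t(\theta)}\ge(u,M_t)-\tfrac12|u|_t^2-o(\ell_t)
\quad\mbox{uniformly in }|u|_t^2\le R\ell_t .
\end{equation}
Then $\limsup\|M_t\|_t^2/(2\ell_t)\le1$. If also $\|A_t\Dl_t-M_t\|_t^2=o(\ell_t)$, then
$$
\limsup_{t\to\infty}\frac{V_t}{2\log\log\|A_t\|}\le1 .
$$
\end{thm}

\pf We make $\theta$ random, as Sternby (1977) did to prove consistency of least squares.
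Give it the density $\pi(\theta)\propto e^{-|\theta|}$. Let
$\tau_k=\min\{t:\log\det J_t\ge k\}$. For $z\in\Q^m$ and $k\ge3$ put, on
$\{\tau_k<\infty\}$,
$$
u_{k,z}=\sqrt{2\log k}\;J_{\tau_k}^{-1/2}z,\qquad
Y_t=\frac{\pi(\theta+u_{k,z})\,\cl_t(\theta+u_{k,z})}{\pi(\theta)\,\cl_t(\theta)},
\quad t\ge\tau_k .
$$
Under the joint law of $\theta$ and the observations, $Y_t$ is a supermartingale from
time $\tau_k$ on, for the filtration $\sigma(\theta)\vee\cf_t$.

On $\{\tau_k=s\}$ the shift $u_{k,z}$ is a function of $X_1,\dots,X_s$ alone. Translation
invariance of Lebesgue measure therefore gives, on this event,
$$
E\{Y_s\mid\cf_s\}\le
\frac{\int\pi(v+u_{k,z})\cl_s(v+u_{k,z})\,dv}{\int\pi(v)\cl_s(v)\,dv}=1 .
$$
Apply Lemma A1 with $x_k=\log k+2\log\log k$. The logarithm of the ratio of the prior
densities is at most $|u_{k,z}|=O(\sqrt{\log k})$ in absolute value. By Fubini's theorem,
for almost every $\theta$ we have, $P^\theta$-a.s.\ on $\{\det J_t\to\infty\}$,
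\begin{equation}\label{LR}
\sup_{t\ge\tau_k}\log\frac{\cl_t(\theta+u_{k,z})}{\cl_t(\theta)}\le(1+o(1))\log k
\qquad\mbox{for each }z\in\Q^m .
\end{equation}

Fix such a $\theta$, and let $k=\lfloor\log\det J_t\rfloor$. Then $\tau_k\le t$,
$J_{\tau_k}\le J_t\le eJ_{\tau_k}$ and $\log k\sim\ell_t$. Suppose that
$\|M_t\|_t\ge b\sqrt{2\log k}$ along a sequence of times, where $b>1$. The vectors
$w_t=A_t^{-1}M_t/\|M_t\|_t$ have $|w_t|_t=1$, so $J_{\tau_k}^{1/2}w_t$ is bounded. Given
$0<\delta<1$, there is thus a $z\in\Q^m$ with $|J_{\tau_k}^{-1/2}z-w_t|_t\le\delta$ along
a subsequence. Along it, $|u_{k,z}|_t^2=O(\ell_t)$ and
$$
(u_{k,z},M_t)-\tfrac12|u_{k,z}|_t^2\ge\{2b(1-\delta)-(1+\delta)^2\}\log k .
$$
For small $\delta$ the expression in braces exceeds one. This contradicts \eqref{laq} and
\eqref{LR}. The last assertion follows because $V_t=\|A_t\Dl_t\|_t^2$.\epf

\begin{rem}{\rm
Theorems 3.1 and 3.2 use only the decomposition \eqref{dec}, and use it only eventually.
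They hold for any adapted process that has such a decomposition, in any filtration.
Moreover, \eqref{mgf} and \eqref{mgf2} hold on the whole probability space by
construction, and the other hypotheses are used path by path. The conclusions therefore
hold a.s.\ on the event where the hypotheses hold. Taking countable unions of such
events, we may let the constants in the hypotheses be random.}
\end{rem}

The first corollary has the form of Sharia's result. For a non-negative definite matrix
$C$, write $|u|_C^2=(Cu,u)$.

\begin{cor}
Let $a_t\uparrow\infty$ be positive and predictable, and let $C^{1/2}\xi_t$ satisfy (C3)
with $A_t=a_t\Id$. Suppose that, for some $\beta>1/2$, eventually
$$
2(C\Dl_{t-1},d_t)+|d_t|_C^2\le-2\beta\,\frac{\tr a_t}{a_t}\,|\Dl_{t-1}|_C^2
+O\Big(\frac{\tr a_t}{a_t^2}\Big).
$$
Then $a_t|\Dl_t|_C^2=O(\log\log a_t)$.
\end{cor}

\pf Apply Theorem 3.1 to $C^{1/2}\Dl_t$, with $D_t=(2\beta-1)\tr a_t|v_t|_C^2$. Here
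$\chi_t=0$. With $x=\tr a_t/a_t=h_t/m$, condition (C1) follows from
$(1+(2\beta-1)x)(1-2\beta x)\le1-x$.\epf

\begin{cor}
Suppose that $h_t\to0$ and (C3) holds. Put $y_t^2=(\tr A_t\Dl_{t-1},\Dl_{t-1})$.

(i) Suppose that, for some $\beta>1/2$ and $c<\infty$, eventually
$$
(A_td_t,\Dl_{t-1})\le-\beta y_t^2,\qquad
(A_td_t,u)^2\le c\,y_t^2(\tr A_tu,u)\quad\mbox{for all }u.
$$
Then $V_t=O(\La_t)$.

(ii) If eventually $(r_t,u)^2\le\rho_ty_t^2(\tr A_tu,u)$ for all $u$, where $\rho_t\to0$,
then all the assertions of Theorem 3.2 hold.
\end{cor}

\pf (i) Taking $u=d_t$ gives $|d_t|_t^2\le c\,h_ty_t^2$. Hence
$$
|v_t|_t^2=V_{t-1}+y_t^2+2(A_td_t,\Dl_{t-1})+|d_t|_t^2\le V_{t-1}-(2\beta-1-o(1))y_t^2,
$$
and $(\tr A_tv_t,v_t)\le2y_t^2+2h_t|d_t|_t^2\le3y_t^2$ eventually. So (C1) holds with
$D_t=(\beta-\frac12)y_t^2$. Replacing $u$ by $A_t^{-1}u$ and using \eqref{mat} gives
(C2).

(ii) Since $A_td_t=r_t-\tr A_t\Dl_{t-1}$, the hypotheses of (i) hold with $\beta=3/4$ and
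$c=4$. Condition (C4) then holds with $4\rho_t$ in place of $\rho_t$.\epf

\begin{rem}{\rm
Put $x_t=\tr a_t/a_t$. In our notation, conditions (R1)--(R3) of Sharia (2007) give
$x_t\to0$,
$$
2(C\Dl_{t-1},d_t)+{\cal P}_t\le(\eta_t'-x_t)|\Dl_{t-1}|_C^2\quad\mbox{eventually},
\qquad\textstyle\sum_t\eta_t'<\infty,
$$
with $\eta_t'\ge0$ predictable, and $\sum_ta_t^\ve\omega_t<\infty$ for all $\ve<1$. Here
$\omega_t=[E_{t-1}|d_t+\xi_t|_C^2-{\cal P}_t]^+$; we read the norm in (R3) as
$|\cdot|_C$, which is what the proof there requires. Suppose that
${\cal P}_t\le|d_t|_C^2$. This covers the two choices made in that paper, $0$ and
$|d_t|_C^2$. Then
$$
E_{t-1}|\xi_t|_C^2\le\omega_t,\qquad
|v_t|_C^2\le(1-x_t+\eta_t')|\Dl_{t-1}|_C^2+\omega_t .
$$
For $0<\ve<1$, consider $C^{1/2}\Dl_t$ with
$$
A_t=a_t^\ve\Id,\qquad D_t=(1-\ve)x_ta_t^\ve|v_t|_C^2,\qquad
\eta_t=4\eta_t'+2a_t^\ve\omega_t .
$$
Condition (C1) holds because $1-(1-x)^\ve\le x$ and $(1+(1-\ve)x)(1-x)^{1-\ve}\le1$.
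Condition (C3)(a) holds because $a_t^\ve E_{t-1}|\xi_t|_C^2\le\eta_t$ is summable.
Theorem 3.1 gives $a_t^\ve|\Dl_t|_C^2=O(\log\log a_t)$ for every $\ve<1$, which is
equivalent to Sharia's conclusion.

Corollary 3.1 reaches $\ve=1$, and does so without (R1). For this the strict inequality
$\beta>1/2$ is indispensable. Indeed, if $\Dl_t=(1-\frac1{2t})\Dl_{t-1}+Z_t/t$ with
independent standard normal $Z_t$, then $\sqrt t\Dl_t$ is normal with variance asymptotic
to $\log t$.}
\end{rem}

\begin{rem}{\rm
Condition \eqref{lind} holds if, for some $p>2$ and $\gm>p/(p-2)$,
$$
E_{t-1}|\xi_t|_t^p=O(h_t\lambda_t^{1-p/2}),\qquad(\log\|A_t\|)^\gm=O(\lambda_t).
$$
Indeed, the general term of \eqref{lind} is at most
$\ve^{1-p}\La_t^{p/2-1}E_{t-1}|\xi_t|_t^p$. This is $O(h_t(\log\det A_t)^{-q})$ with
$q=(\gm-1)(p/2-1)>1$. The series converges by comparison with an integral, since
$h_t\le\tr\log\det A_t$.}
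\end{rem}

\section{Special models and examples}

\noindent{\bf 1. The i.i.d.\ scheme.} Let the $X_t$ be i.i.d., and let
$\hat\theta_t=\hat\theta_{t-1}+t^{-1}\phi(\hat\theta_{t-1},X_t)$. The following rate is
classical when the mean of $\phi$ is smooth. We need only a one-sided bound on that mean.

\begin{cor}
Suppose that $\hat\theta_t\to\theta$ and that, for small $u$,
$$
(Cu,E\phi(\theta+u,X_1))\le-\beta|u|_C^2,\qquad|\phi(\theta+u,x)|\le Y(x),
$$
where $\beta>1/2$ and $EY^2(X_1)<\infty$. Then $t|\Dl_t|_C^2=O(\log\log t)$.
\end{cor}

\pf Use Corollary 3.1 with $a_t=\max(t,1)$. Eventually $|d_t|=O(1/t)$ and
$t|\xi_t|\le\bar Y_t$, where $\bar Y_t=Y(X_t)+EY(X_1)$. Only \eqref{lind} remains to be
checked. As in de Acosta (1983), the sum of $(t\ell_t)^{-1/2}$ over those $t$ for which
$t/\ell_t\le cy^2$ is $O(1+y)$. So a tail of the series \eqref{lind} is bounded by a
multiple of $E\bar Y_1(1+\bar Y_1)<\infty$.\epf

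\noindent{\bf 2. Nonlinear recursions in stochastic regression.} Many regression
procedures satisfy, eventually,
\begin{equation}\label{reg}
\Dl_t=\Dl_{t-1}+A_t^{-1}z_t\{w_t-g_t\cdot(z_t,\Dl_{t-1})\},\qquad A_t=A_{t-1}+z_tz_t^T,
\end{equation}
where the vectors $z_t$ and the scalars $g_t$ are predictable and $E_{t-1}w_t=0$.

\begin{cor}
Let $\sup_t|z_t|<\infty$ and $1/2<\liminf g_t\le\limsup g_t<\infty$. Suppose that either
\begin{description}
\item[(1)] $\sup_tE_{t-1}|w_t|^p<\infty$ and $(\log\|A_t\|)^\gm=O(\lambda_t)$, for some
$p>2$ and $\gm>p/(p-2)$; or
\item[(2)] the $w_t$ are bounded by a constant and $\La_t=o(\lambda_t)$.
\end{description}
Then $V_t=O(\La_t)$. If moreover $g_t\to1$ and $\limsup E_{t-1}w_t^2\le\sigma^2$, then
\eqref{sharp} holds.
\end{cor}

\pf Here $h_t=\|z_t\|_t^2=O(1/\lambda_t)$, $|\xi_t|_t=h_t^{1/2}|w_t|$ and
$A_td_t=-g_t\tr A_t\Dl_{t-1}$. Under (1), \eqref{lind} follows from Remark 3.3. Under
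(2), its terms eventually vanish. Apply Corollary 3.2. For the last assertion take
$\rho_t=(1-g_t)^2$, and use (C3) with any constant larger than $\sigma^2$.\epf

For instance, let $X_t=(z_t,\theta)+\ve_t$ with i.i.d.\ errors, and let
$\psi_t(v)=z_t\phi(X_t-(z_t,v))$ with $\phi$ bounded and $E\phi(\ve_1)=0$. Then $g_t$ is
the value of $-E\phi(\ve_1-y)/y$ at $y=(z_t,\Dl_{t-1})$. This ratio need not have a limit
as $y\to0$.

The first stage of Algorithm 1 of Zhang and Guo (2022) is also of the form \eqref{reg}.
In their notation $A_{k}=\bar P_{k}^{-1}$, $z_{k+1}=\bar\beta_k\phi_k$, and $g_{k+1}$ is a
value of $G_k'/\bar\beta_k$. Under their Assumptions 1--3, $z_t$ is bounded,
$\bar\beta_k$ is bounded away from zero, $1\le g_t=O(1)$, and $w_t$ has bounded
conditional moments of some order $p>2$. Impose their excitation condition, which gives
$t=O(\lambda_t)$. The first-stage estimator is then strongly consistent and $\theta$ is an
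interior point of the parameter set, so the projection in that algorithm acts finitely
often. Also $\chi_t=O(1)$. Corollary 4.2 gives $|\Dl_t|^2=O(t^{-1}\log\log t)$, which is
the rate left open after their Corollary 1.

\bigskip\noindent{\bf 3. Conditional exponential families.} Let
$$
f_t(\theta,x\mid x_1^{t-1})=k_t(x)\exp\{(\theta,{\bf m}_t(x))-\varphi_t(\theta)\},
\qquad\theta\in\R^m,
$$
where $k_t$, ${\bf m}_t$ and $\varphi_t$ may depend on the whole past. The Markov case is
that of Feigin (1981). The Hessian of $\varphi_t$ is $i_t$. Assume that for some constant
$\kappa$, and for all $t,\theta,\theta'$ and all histories,
\begin{equation}\label{sc}
i_t(\theta')\le e^{\kappa|\theta'-\theta|}\,i_t(\theta),\qquad\|i_t(0)\|\le\kappa .
\end{equation}
This self-concordance condition (cf.\ Bach (2010)) holds in logistic and Poisson
regression with bounded regressors, however these are chosen from the past. Put
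$I_t(\theta)=\Id+\sum_{s\le t}i_s(\theta)$. We consider \eqref{rec} with $\psi_t=l_t$ and
either
$$
\mbox{(A)}\quad\Gm_t=\Id+\sum_{s\le t}i_s(\hat\theta_{s-1}),\qquad\mbox{or}\qquad
\mbox{(B)}\quad\Gm_t=I_t(\hat\theta_{t-1}).
$$
Procedure (A) is the stochastic Newton method. Procedure (B) is the likelihood recursion
of Sharia (2007), whose rate is studied there for a one-dimensional subclass.

\begin{cor}
Assume \eqref{sc} and take $A_t=I_t(\theta)$. Let $\Theta_0$ be the set of those $\theta$
for which, $P^\theta$-a.s., $\hat\theta_t\to\theta$, $\lambda_t\to\infty$ and
\begin{description}
\item[]in case (A): $(\log\|A_t\|)^\gm=O(\lambda_t)$ for some $\gm>2$;
\item[]in case (B): $\log\|A_t\|=O(\log\lambda_t)$.
\end{description}
Then, for every $\theta\in\Theta_0$,
$$
\limsup_{t\to\infty}\frac{V_t}{2\ell_t+\chi_t}\le1\le
\limsup_{t\to\infty}\frac{V_t}{2\ell_t}.
$$
For Lebesgue almost every $\theta\in\Theta_0$ the second inequality is an equality.
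\end{cor}

\pf Write $l_t=l_t(\theta)$, $i_t=i_t(\theta)$ and $M_t=\sum_{s\le t}l_s$. The growth
condition of case (B) implies that of case (A), and $h_t=O(1/\lambda_t)\to0$.

{\it Step 1: the assertions hold with $\|M_t\|_t^2$ in place of $V_t$.} For a unit vector
$w$, Taylor's formula and \eqref{sc} give
$\log E_{t-1}e^{\pm(w,l_t)}\le\frac12e^\kappa(i_tw,w)$. Since $i_t$ is bounded and
$x^4\le24(\cosh x-1)$,
\begin{equation}\label{four}
E_{t-1}(w,l_t)^4\le c\,(i_tw,w).
\end{equation}
Applied to the eigenvectors of $A_t$, this gives
$$
E_{t-1}\|l_t\|_t^4\le cm\,{\rm trace}\,(A_t^{-2}i_t)\le cm\,h_t/\lambda_t .
$$
By Remark 3.3 with $p=4$, the process $A_t^{-1}M_t$ satisfies (C3) with $\sigma=1$. It
has $r_t=0$, so Corollary 3.2 gives $\limsup\|M_t\|_t^2/\La_t\le1$.

Next, $\log\{\cl_t(\theta+u)/\cl_t(\theta)\}\ge(u,M_t)-\frac12e^{\kappa|u|}|u|_t^2$, and
$\ell_t/\lambda_t\to0$. So \eqref{laq} holds. Theorem 3.3 with $J_t=I_t(0)$ gives
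$\limsup\|M_t\|_t^2/(2\ell_t)\le1$ for almost every $\theta\in\Theta_0$.

For the lower bound, fix a path, and let $w_k$ be a leading unit eigenvector of $A_t$ at
the first time when $\|A_t\|\ge2^k$. By the Borel--Cantelli lemma, almost every unit
vector $w$ has $|(w,w_k)|\ge2^{-k/4}$ for all large $k$. For such $w$,
$(A_tw,w)\ge(\|A_t\|/2)^{1/2}$ eventually. By Fubini's theorem there is a non-random $w$
with $\log\log(A_tw,w)\sim\ell_t$ a.s. Now use $\|M_t\|_t^2\ge(w,M_t)^2/(A_tw,w)$,
\eqref{four} and Lemma A3.

It remains to prove that
\begin{equation}\label{eq}
V_t^{1/2}=(1+o(1))\|M_t\|_t+o(\ell_t^{1/2}).
\end{equation}
Put $\delta_t=|\Dl_{t-1}|$ and $\bar\imath_t=\int_0^1i_t(\theta+x\Dl_{t-1})\,dx$. Then
$l_t(\hat\theta_{t-1})=l_t-\bar\imath_t\Dl_{t-1}$. By \eqref{sc}, the forms $i_t$,
$\bar\imath_t$ and $i_t(\hat\theta_{t-1})$ agree up to factors $1+O(\delta_t)$.

{\it Step 2: case (A).} Since $\delta_t\to0$ and $\lambda_t\to\infty$, we have
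$A_t^{-1/2}\Gm_tA_t^{-1/2}\to\Id$. Apply Corollary 3.2(ii) with $\Gm_t$ in the role of
$A_t$. Here $\Gm_t\xi_t=l_t$, so (C3) holds as in Step 1, with $\sigma^2=2$. Also
$r_t=(\tr\Gm_t-\bar\imath_t)\Dl_{t-1}$, so we can take $\rho_t=O(\delta_t^2)$. The
corollary first gives $\delta_t^2=O(\lambda_t^{-1}\log\|A_t\|)$. Hence
$\rho_t\log\|A_t\|\to0$, and the corollary then gives
$\|\Gm_t\Dl_t-M_t\|_t^2=o(\ell_t)$. This proves \eqref{eq}.

{\it Step 3: case (B).} By \eqref{sc}, the operator $F_t=A_t\Gm_t^{-1}-\Id$ has norm
$O(\delta_t)$ with respect to $\|\cdot\|_t$. The recursion reads
$$
A_t\Dl_t=A_{t-1}\Dl_{t-1}+r_t+l_t+F_tl_t,\qquad
r_t=(i_t-\bar\imath_t-F_t\bar\imath_t)\Dl_{t-1}.
$$
Since $i_t\le h_tA_t$ and $h_t\to0$,
\begin{equation}\label{rB}
\|r_t\|_t=O(\delta_th_tV_{t-1}^{1/2}),\qquad E_{t-1}\|F_tl_t\|_t^2=O(\delta_t^2h_t).
\end{equation}
Thus $E_{t-1}V_t\le(1+o(h_t))V_{t-1}+O(h_t)$. For $\ve>0$, \eqref{mat} gives
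$$
1+\ve h_t\le(\det A_t/\det A_{t-1})^\ve,\qquad
\textstyle\sum_th_t(\det A_t)^{-\ve}<\infty .
$$
By Lemma A2, $V_t(\det A_t)^{-\ve}$ is bounded for every $\ve>0$. By assumption,
$\lambda_t\ge(\det A_t)^{c}$ eventually, for some random $c>0$. Hence
$\delta_t(1+V_{t-1}^{1/2})=O((\det A_t)^{-c/4})$, and both sequences in \eqref{rB} are
summable. Finally, $Z_t=A_t\Dl_t-M_t$ satisfies
$$
E_{t-1}\|Z_t\|_t^2\le(1+\|r_t\|_t)\big(\|Z_{t-1}\|_{t-1}^2+\|r_t\|_t\big)
+E_{t-1}\|F_tl_t\|_t^2 .
$$
So $\|Z_t\|_t=O(1)$ by Lemma A2, and \eqref{eq} follows.\epf

\noindent{\bf 4. Gaussian regression and sharpness.} Let $X_t=\Phi_t\theta+\ve_t$. Here
the $\ve_t$ are independent standard normal vectors, and the design matrix $\Phi_t$ is a
given function of the past observations. Put $A_t=\Id+\sum_{s\le t}\Phi_s^T\Phi_s$ and
\begin{equation}\label{ls}
\hat\theta_t=\hat\theta_{t-1}+A_t^{-1}\Phi_t^T(X_t-\Phi_t\hat\theta_{t-1}).
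\end{equation}
With $G=A_{t-1}^{-1}-A_t^{-1}$ and $y=A_{t-1}\Dl_{t-1}$, we have $d_t=-Gy$,
$v_t=A_t^{-1}y$ and $r_t=0$. By \eqref{mat}, conditions (C1), (C2), (C3)(b) and (C4) hold
with $D_t=(Gy,y)$ and $K=\sigma=1$. Condition \eqref{laq} holds with $J_t=A_t$ and no
remainder. So the three theorems apply whenever $\lambda_t\to\infty$. This includes the
explosive autoregression, which (R1) excludes. We use this model to show that the rate
$\La_t$ cannot be improved.

\begin{prop}
Let $m\ge2$ and $0<g_n\uparrow\infty$. There are a design with $\|\Phi_t\|\le1$ and
$\lambda_t\to\infty$, and non-random times $t_n$, such that on every path
\begin{equation}\label{size}
\ell_{t_n}\le\log n+\log(g_n+\log n)+O(1),\qquad\chi_{t_n}\le g_n+O(1),
\end{equation}
and the following statements hold.

(i) For every $\theta\in\Q^m$, the estimator \eqref{ls} satisfies
$$
\limsup_{n\to\infty}V_{t_n}/(2\log n+g_n)\ge1\qquad P^\theta\mbox{-a.s.}
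$$

(ii) For every sequence of estimators $T_t=T_t(X_1,\dots,X_t)$, there is a dense
$G_\delta$ set of values of $\theta$ for which
$$
\limsup_{n\to\infty}|T_{t_n}-\theta|_{t_n}^2/g_n\ge1/4\qquad P^\theta\mbox{-a.s.}
$$
\end{prop}

\pf The construction is given in Appendix B.\epf

Take $g_n=\gm\log(n+1)$ in (i). If \eqref{sharp} held in general with denominator
$c_1\ell_t+c_2\chi_t$, then $c_1+c_2\gm\ge2+\gm$ for all $\gm>0$. Hence $c_1\ge2$ and
$c_2\ge1$. If instead $g_n/\log n\to\infty$, then by (ii) every estimator has
$\limsup|T_t-\theta|_t^2/\La_t\ge1/4$ on a residual set of parameters. In the same model,
\eqref{ls} has $\limsup V_t/(2\ell_t)\le1$ at almost every parameter. We do not determine
the best constant over all estimators, which lies between $1/4$ and $1$.

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent{\bf Lemma A1.} {\it Let $Y^i$ be a countable family of non-negative
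supermartingales with $EY_0^i\le1$, and let $\sum_ie^{-x_i}<\infty$. Then a.s.\
$\sup_t\log Y_t^i\le x_i$ for all but finitely many $i$.}

\medskip\pf Combine Ville's inequality $P(\sup_tY_t^i\ge e^{x})\le e^{-x}$ with the
Borel--Cantelli lemma.\epf

We mostly apply this to $Y_t=\exp\sum_{j\le t}(y_j-c_j)$, where $c_j$ is predictable and
$\log E_{j-1}e^{y_j}\le c_j$. For sums that start after a stopping time, the earlier terms
are set to zero.

\medskip\noindent{\bf Lemma A2} (Robbins and Siegmund (1971)). {\it Let $Y_t\ge0$ be
adapted and $b_t,c_t\ge0$ predictable, with $E_{t-1}Y_t\le(1+b_t)Y_{t-1}+c_t$ eventually.
Then $Y_t$ has a finite limit a.s.\ on $\{\sum(b_t+c_t)<\infty\}$. In particular, a series
of non-negative adapted terms converges a.s.\ where the series of their conditional means
converges.}

\medskip\noindent{\bf Lemma A3.} {\it Let $y_t$ be martingale differences with
$s_t^2=\sum_{j\le t}E_{j-1}y_j^2\to\infty$ and $E_{t-1}y_t^4\le cE_{t-1}y_t^2$. Then
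$$
\limsup_{t\to\infty}\ (2s_t^2\log\log s_t^2)^{-1/2}\sum_{j\le t}y_j=1 .
$$}

\pf Stout (1970) proved this conclusion with the fourth moment condition replaced by
$|y_t|\le K_ts_t(\log\log s_t^2)^{-1/2}$, where $K_t\to0$ is predictable. Truncate $y_t$
at $s_t^{3/4}$ and centre it, obtaining $\bar y_t$. Then
$$
E_{t-1}|y_t-\bar y_t|\le2c\,s_t^{-9/4}\tr s_t^2,\qquad
E_{t-1}(y_t-\bar y_t)^2\le c\,s_t^{-3/2}\tr s_t^2 .
$$
The first bound is summable, so $\sum|y_t-\bar y_t|<\infty$ by Lemma A2. The second shows
that $\sum_{j\le t}E_{j-1}\bar y_j^2\sim s_t^2$. Apply Stout's theorem to $\bar y_t$.\epf

\begin{center}{\large\bf APPENDIX B}\end{center}

\noindent{\bf Proof of Proposition 4.1.} We choose regressors orthogonal to a current
regularized estimate of the error. This device appears in the finite-horizon lower bounds
of Chen, Qian, Rakhlin and Zhivotovskiy (2026); see also Lattimore (2023).

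{\it The design.} Let $(q_n,R_n)$ be a sequence that takes each value in
$\Q^m\times\{0,5m\}$ along an infinite arithmetic progression. For example, assign the
$i$th value to the odd multiples of $2^{i-1}$. Put
$$
t_0=0,\qquad\mu_1=1,\qquad\mu_{n+1}=(n+1)(1+5m)e^{g_n}\mu_n .
$$
Stage $n$ starts at time $t_{n-1}$ with $\|A_{t_{n-1}}\|\le\mu_n/n$, and has two parts.

The first part consists of $\lceil\mu_n\rceil$ steps with
$\Phi_t=\{(\mu_n\Id-A_{t_{n-1}})/\lceil\mu_n\rceil\}^{1/2}$. It ends at a time $t_n'$ with
$A_{t_n'}=\mu_n\Id$. During it, the ratio of each eigenvalue of $A_t$ to the smallest one
does not increase.

In the second part put
$$
B_t=A_t+R_n\mu_n\Id,\qquad M_t=\sum_{s\le t}\Phi_s^T(X_s-\Phi_sq_n),\qquad
W_t=(B_t^{-1}M_t,M_t).
$$
This part has $N_n$ steps and ends at $t_n$. Let $\delta=g_n/N_n$. The only non-zero row
of $\Phi_t$ is its first row $z_t^T$, chosen measurably so that
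$$
(z_t,B_{t-1}^{-1}M_{t-1})=0,\qquad(B_{t-1}^{-1}z_t,z_t)=e^\delta-1 .
$$
This is possible because $m\ge2$. Each step multiplies $\det B_t$ by $e^\delta$, starting
from $B_{t_n'}=(1+R_n)\mu_n\Id$. Throughout this part, therefore,
$$
\|B_t\|\le e^{g_n}(1+R_n)\mu_n\le\frac{\mu_{n+1}}{n+1},\qquad
\frac{\det A_t}{\lambda_t^m}\le e^{g_n}(1+5m)^m .
$$
Since $\log\mu_{n+1}=O(n(g_n+\log n))$, this proves \eqref{size}.

By orthogonality, $B_t^{-1}M_{t-1}=B_{t-1}^{-1}M_{t-1}$. Hence $\tr W_t$ equals
$1-e^{-\delta}$ times the square of the first coordinate of $X_t-\Phi_tq_n$. By the law of
large numbers we can fix $N_n$ so large that the event
$$
G_n=\{W_{t_n}\ge W_{t_n'}+g_n-1/n\}
$$
has $P^{q_n}(G_n)\ge1-n^{-2}$. We also require $(e^\delta-1)\mu_{n+1}\le1$, which ensures
$\|\Phi_t\|\le1$.

{\it Proof of (i).} Let $n$ run through the progression on which $(q_n,R_n)=(\theta,0)$.
Given $\cf_{t_{n-1}}$, the vector $M_{t_n'}$ is Gaussian with covariance at least
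$(1-1/n)\mu_n\Id$. So, for $0<\ve<2$ and large $n$, the conditional probability that
$W_{t_n'}=|M_{t_n'}|^2/\mu_n\ge(2-\ve)\log n$ is at least $1/n$, whatever the conditional
mean. By the conditional Borel--Cantelli lemma this happens infinitely often, while $G_n$
holds eventually. Since $A_t\Dl_t=M_t+\Dl_0$, we have
$V_{t_n}^{1/2}=W_{t_n}^{1/2}+o(1)$, and (i) follows.

{\it Proof of (ii).} Put $c_n=(g_n^{1/2}-g_n^{1/4})/2$ and
$H_n(\theta)=\{|T_{t_n}-\theta|_{t_n}>c_n\}$. Fix $q\in\Q^m$ and an event $F$ that depends
on finitely many observations. Let $n\to\infty$ along the progression on which
$(q_n,R_n)=(q,5m)$. We claim that there are $\theta_n\to q$ such that, for large $n$,
\begin{equation}\tag{B.1}\label{claim}
P^{\theta_n}(F\cap H_n(\theta_n))\ge\tfrac13P^q(F).
\end{equation}

Let $\nu=1+5m\mu_n$ and $\pi_n=N(q,\nu^{-1}\Id)$. Let $\bar P$ be the joint law of
$\theta\sim\pi_n$ and the observations up to $t_n$. Write $B,M,W$ for the values at $t_n$,
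and note that $B=(A_{t_n}-\Id)+\nu\Id$. A Gaussian integration shows that the law of the
observations under $\bar P$ has density $e^{W/2}\det(B/\nu)^{-1/2}$ with respect to $P^q$.
Since $\det(B/\nu)\le e^{g_n}(1+\frac1{5m})^m\le e^{g_n+1/5}$, this density is at least
$0.9$ on $G_n$ for large $n$.

The posterior law of $\theta$ is $N(\bar\theta,B^{-1})$, where $\bar\theta=q+B^{-1}M$ and
$|\bar\theta-q|_B^2=W$. Under $\bar P$, both $|\theta-\bar\theta|_B^2$ and
$\nu|\theta-q|^2$ are chi-square variables with $m$ degrees of freedom. As
$A_{t_n}\ge B-\nu\Id$,
$$
|\theta-q|_{t_n}\ge W^{1/2}-|\theta-\bar\theta|_B-\nu^{1/2}|\theta-q| .
$$
Therefore $\bar P(G_n,\ |\theta-q|_{t_n}\le2c_n)\to0$.

If $\theta_n=q$ does not satisfy \eqref{claim}, then
$P^q((F\cap G_n)\setminus H_n(q))\ge\frac23P^q(F)-n^{-2}$. On this event,
$|\theta-q|_{t_n}>2c_n$ implies $H_n(\theta)$. Hence
$$
\int P^\theta(F\cap H_n(\theta))\,\pi_n(d\theta)\ge0.6\,P^q(F)-o(1).
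$$
Since $\pi_n$ concentrates at $q$, the claim follows.

Now let $p_N(\theta)=P^\theta(\bigcup_{n\ge N}H_n(\theta))$. It is the increasing limit,
as $N'\to\infty$, of $P^\theta({\cal E}(\theta))$, where
${\cal E}(\theta)=\bigcup_{N\le n\le N'}H_n(\theta)$. The likelihood is continuous in
$\theta$ and $H_n(\theta)$ is defined by a strict inequality. By Fatou's lemma, all these
functions of $\theta$ are lower semicontinuous.

Let $a$ be the supremum of $p_N$ over a non-empty open set. Given $\ve>0$, choose $N'$ and
a rational point $q$ of this set with $P^q({\cal E}(q))>a-\ve$. Apply \eqref{claim} with
$F$ the complement of ${\cal E}(q)$. By Fatou's lemma,
$\liminf P^{\theta_n}({\cal E}(q)\cap{\cal E}(\theta_n))\ge P^q({\cal E}(q))$. Thus
$$
a\ge P^q({\cal E}(q))+\tfrac13\{1-P^q({\cal E}(q))\}\ge\tfrac13+\tfrac23(a-\ve),
$$
which forces $a=1$. The sets $\{p_N>1-1/j\}$, $N,j\ge1$, are therefore open and dense. By
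Baire's theorem their intersection is a dense $G_\delta$ set. For $\theta$ in it,
$P^\theta$-a.s.\ infinitely many of the events $H_n(\theta)$ occur. Since
$c_n^2\sim g_n/4$, this proves (ii).\epf

\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for
linear stochastic bandits. {\it Adv. Neural Inform. Process. Systems} {\bf 24}.
\item de Acosta, A. (1983). A new proof of the Hartman--Wintner law of the iterated
logarithm. {\it Ann. Probab.} {\bf 11}, 270--276.
\item Anderson, B.D.O. (1977). Exponential stability of linear equations arising in
adaptive identification. {\it IEEE Trans. Automat. Control} {\bf 22}, 83--88.
\item Bach, F. (2010). Self-concordant analysis for logistic regression.
{\it Electron. J. Statist.} {\bf 4}, 384--414.
\item Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026). Self-normalized
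martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
\item Feigin, P.D. (1981). Conditional exponential families and a representation theorem
for asymptotic inference. {\it Ann. Statist.} {\bf 9}, 597--603.
\item Gaposhkin, V.F. and Krasulina, T.P. (1974). On the law of the iterated logarithm for
stochastic approximation processes. {\it Teor. Veroyatnost. i Primenen.} {\bf 19},
879--886.
\item Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued
martingales. arXiv:2608.15874.
\item Koval, V. and Schwabe, R. (2003). A law of the iterated logarithm for stochastic
approximation procedures in $d$-dimensional Euclidean space.
{\it Stochastic Process. Appl.} {\bf 105}, 299--313.
\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression
models with applications to identification and control of dynamic systems.
{\it Ann. Statist.} {\bf 10}, 154--166.
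\item Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive
covariates. {\it Proc. Mach. Learn. Res.} {\bf 195}, 2095--2113.
\item Pelletier, M. (1998). On the almost sure asymptotic behaviour of stochastic
algorithms. {\it Stochastic Process. Appl.} {\bf 78}, 217--244.
\item de la Pe\~na, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes:
exponential inequalities, moment bounds and iterated logarithm laws.
{\it Ann. Probab.} {\bf 32}, 1902--1933.
\item Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost
supermartingales and some applications. In {\it Optimizing Methods in Statistics},
233--257. Academic Press, New York.
\item Sharia, T. (2007). Rate of convergence in recursive parameter estimation
procedures. arXiv:0705.1767.
\item Sharia, T. and Zhong, L. (2015). Rate of convergence of truncated stochastic
approximation procedures with moving bounds. arXiv:1508.01902.
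\item Sternby, J. (1977). On consistency for the method of least squares using martingale
theory. {\it IEEE Trans. Automat. Control} {\bf 22}, 346--352.
\item Stout, W.F. (1970). A martingale analogue of Kolmogorov's law of the iterated
logarithm. {\it Z. Wahrsch. Verw. Gebiete} {\bf 15}, 279--290.
\item Whitehouse, J., Wu, Z.S. and Ramdas, A. (2023). Time-uniform self-normalized
concentration for vector-valued processes. arXiv:2310.09100.
\item Zhang, L. and Guo, L. (2022). Adaptive identification with guaranteed performance
under saturated-observation and non-persistent excitation. arXiv:2207.02422.
\end{description}

\end{document}
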